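# Storage Capacity of Pi-Sigma Neural Networks with Stochastic Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many random samples a Pi-Sigma network can classify correctly. With $P\ge3$ input nodes and $N\to\infty$ summation nodes, the capacity is $(1+o(1))(P-2)N\log_2N$. No relation between $P$ and $N$ is required, and the input directions may have any density bounded by a fixed constant. Below the capacity, samples from every distribution of binary targets can be fitted exactly. Above it, the least error rate on random targets converges to Shannon's distortion-rate function.

**Key words:** Pi-Sigma neural network, parity machine, stochastic input, storage capacity, global minimum.

## 1 Introduction

A Pi-Sigma network (PSN) [15] multiplies $N$ linear forms of its input. Its attraction is the large mapping ability expected from few weights. Kang, Xiong, Zhang and Wu [9] studied its training by an online gradient method, reshuffling the samples in the hope of leaving local minima. Their convergence theorem concerns stationary points and does not say how small the error can be. The aim of the present paper is to find the global minimum: when is zero error possible, and how many errors are unavoidable otherwise?

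As a classifier, a PSN is the fully connected parity machine. Baum's slab construction [3] fits a bounded number of samples per weight, while the counting bound of Mitchison and Durbin [12] allows about $\log_2N$. Nonrigorous replica calculations predict logarithmic growth for treelike [2, 13] and fully connected [17] parity machines, when first $P\to\infty$ and then $N\to\infty$. They also predict optimal lossy compression by treelike ones [11]. Recent rigorous work such as [16] gives upper bounds for treelike committee machines. We know of no published proof of logarithmic growth for PSN, and of no prediction when $N$ is large compared with $P$. General position of the inputs cannot suffice, since some open sets of input configurations allow only two samples per weight [10].

We prove that each summation node stores $(1+o(1))(P-2)\log_2N$ bits, uniformly in $P\ge3$. The main difficulty is that for $N>P$ the linear forms are dependent, and special arrangements of hyperplanes can have strongly correlated outputs. We show that in such an arrangement a small sample of the hyperplanes almost determines the positions of many others.

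This use of a small sample comes from the container method [1, 14]. We combine it with a Poisson interpolation in the spirit of [5] and a separation of high and low frequencies as in [8]. Amplifying a weak second moment bound by concentration is an idea of Frieze [7].

## 2 PSN and Its Least Error

Let $w_1,\dots,w_N\in\mathbb R^P$ be the weight vectors of the summation nodes, and let $\{\xi^j,O^j\}_{j=1}^J\subset(\mathbb R^P\setminus\{0\})\times\{-1,1\}$ be the samples. For an activation function $g$, the error function is
$$E(w)=\frac12\sum_{j=1}^J\Big(O^j-g\big(\prod_{k=1}^N w_k\cdot\xi^j\big)\Big)^2 .$$
The least number of misclassified samples is
$$M=\min_w\#\Big\{j:\ O^j\prod_{k=1}^N(w_k\cdot\xi^j)\le0\Big\}.$$
A small perturbation shows that the minimum is attained with all $w_k\cdot\xi^j\ne0$. If $g$ is increasing, $g(0)=0$ and $g(\pm\infty)=\pm1$, then
$$M/2\le\inf_wE(w)\le2M, \tag{1}$$
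where the second inequality follows by scaling up a minimizer. In particular, $\inf E=0$ exactly when $M=0$.

Put
$$d=P-1,\qquad J^*=(d-1)N\log_2N .$$
Let $H$ be the binary entropy in bits. For $\alpha\ge1$, define $\Delta(\alpha)\in[0,\frac12)$ by $H(\Delta(\alpha))=1-1/\alpha$.

## 3 The Main Theorem

We use two conditions, in which $K\ge1$ is a constant and $\sigma$ is the uniform probability measure on the unit sphere of $\mathbb R^P$.

$(A1)$ The pairs $(\xi^j,O^j)$ are independent and identically distributed, and $\xi^j/\|\xi^j\|$ has density at most $K$ with respect to $\sigma$.

$(A2)$ The targets are independent fair signs, independent of the inputs.

**Theorem 1.** *Let $N\to\infty$, and let $P\ge3$, $J$ and the law of the samples depend arbitrarily on $N$. Suppose that $(A1)$ holds, and fix $\varepsilon>0$ and $\alpha\ge1$. Then*
$$\Pr(M=0)\to1\qquad\text{if } J\le(1-\varepsilon)J^*, \tag{2}$$
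$$\Pr\big(M/J\le\Delta(\alpha)+\varepsilon\big)\to1\qquad\text{if } J/J^*\to\alpha. \tag{3}$$
*If $(A2)$ holds as well and $J/J^*\to\alpha$, then*
$$M/J\to\Delta(\alpha)\quad\text{in probability}. \tag{4}$$

Since $\Delta(\alpha)>0$ for $\alpha>1$, the threshold $J^*$ is sharp. Networks with a bias unit, as in [9], are covered as follows.

**Corollary 1.** *Let the samples be independent and identically distributed, with $\xi^j=(x^j,-1)$, $x^j\in\mathbb R^d$ and $d\ge2$. Theorem 1 remains true with $(A1)$ replaced by either of these conditions:*

*(a) $d$ is fixed and $x^j$ has density at most $C(1+\|x\|)^{-d-1}$ for a constant $C$;*

*(b) $x^j$ is standard Gaussian and $d$ depends arbitrarily on $N$.*

For example, colour $J$ uniform random points of a square black or white at random. With probability tending to one, the least number of lines whose checkerboard colouring agrees with all the points is $(1+o(1))J/\log_2J$.

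The restriction $d\ge2$ is needed for logarithmic growth, because a product of $N$ affine functions on the line changes sign at most $N$ times. Theorem 1 is an existence result. We do not claim that the online gradient method, or any efficient method, finds these weights.

## 4 Proof of Theorem 1

We prepare five lemmas. Lemmas 1–3 treat the parity of a family of thin wedges, and Lemmas 4 and 5 apply them to two parts of a random network.

Fix $\eta\in(0,1/10)$, take $N$ large, and write
$$\ell=\ln N,\qquad\lambda=(\ln\ell)^2,\qquad R=e^{\sqrt\ell}=N^{o(1)}.$$
Constants $c,C>0$ and terms $o(1)$ may depend on $K$ and other fixed parameters. They never depend on $P$, on the law of the samples, or on the test functions below.

We use the bounded differences inequalities [4]. If a function $X$ of independent variables changes by at most $c_i$ when the $i$th variable changes, then
$$\operatorname{Var}X\le\sum c_i^2,\qquad\Pr(|X-\mathbb EX|\ge t)\le2\exp\Big(-2t^2\big/\sum c_i^2\Big). \tag{5}$$

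Let $\gamma$ denote standard Gaussian measure on the Euclidean space at hand. Only the directions of the inputs matter. Giving them independent radii, we may assume that the input law is $\mu=\varrho\gamma$ with $0\le\varrho\le K$.

For unit vectors put $s(a,e)=\sqrt{1-(a\cdot e)^2}$, and call $\{a:s(a,e)\le r\}$ a cap of radius $r$. Under $\sigma$, the variable $s(a,e)^2$ has law $\mathrm{Beta}(d/2,1/2)$, which stochastically dominates $\mathrm{Beta}(d/2,1)$. Hence, for every $d\ge1$,
$$\sigma\{a:s(a,e)\le r\}\le r^d. \tag{6}$$

Let $n$ be an integer with $\eta N/2\le n\le N$, and put $p=\lambda/n$ and $\tau=\tan(\pi p/2)\le2p$. A *wedge* is an orthonormal pair $v=(a,b)$ in a Euclidean space of any dimension, and $a$ is its *normal*. Define
$$I_v(\omega)=\mathbf 1\{|a\cdot\omega|\le\tau|b\cdot\omega|\},\qquad W_v(\omega)=R^{-1}\mathbf 1\{|a\cdot\omega|\le R\tau|b\cdot\omega|\},\qquad D_v=I_v-W_v .$$
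Then $\int I_v\,d\gamma=p$ and $\int W_v\,d\gamma\le p$. For a second wedge $v'=(a',b')$,
$$\int(I_v+W_v)(I_{v'}+W_{v'})\,d\gamma\le\frac{Cp^2}{s(a,a')}. \tag{7}$$
To see this, place the four vectors in $\mathbb R^4$ and take $\omega$ uniform on its unit sphere. The projection of $\omega$ on the span of $a,a'$ is uniform on the unit disc. So $\{|a\cdot\omega|\le t,\ |a'\cdot\omega|\le t'\}$ has probability at most $4tt'/(\pi s(a,a'))$, which gives (7).

**Lemma 1.** *Let $|\Psi|\le1$. The normals of all wedges $v$ with $|\int\Psi D_v\,d\gamma|\ge p/R$ can be covered by $NR^2$ caps of radius $r_0=5R^5/N$.*

*Proof.* Write $D_v(\omega)=D(a\cdot\omega,b\cdot\omega)$ and $D_0(x,y)=D(x,y)\mathbf 1\{|y|\le\ell\}$. Fix a real even Schwartz function $\phi$ whose Fourier transform is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$, and put $\phi_t(x)=t\phi(tx)$. Define
$$\widetilde D=D_0*_x(\phi_{N^2}-\phi_{N/R^3})*_y\phi_{R^2},$$
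where the subscripts indicate the variable of convolution.

The total variations of $D_0$ on $\mathbb R^2$ in the $x$ and $y$ directions are $O(\ell)$ and $O(p\ell)$. Also $\int D_0(x,y)\,dx=0$ for every $y$. Therefore, in Lebesgue $L^1$ norm,
$$\|D_0-D_0*_x\phi_{N^2}\|_1\le\frac{C\ell}{N^2},\qquad\|D_0-D_0*_y\phi_{R^2}\|_1\le\frac{Cp\ell}{R^2},$$
$$\|D_0*_x\phi_{N/R^3}\|_1\le\frac{CN}{R^3}\iint|xD_0|\,dx\,dy\le\frac{CNp^2\ell^3}{R^2}.$$
Moreover $\|D-D_0\|_{L^1(\gamma)}\le Cpe^{-\ell^2/2}$. Since $Np=O(\lambda)$, we get $\|D-\widetilde D\|_{L^1(\gamma)}\le p/(2R)$. As $|\widetilde D|\le C$, we also get $\|\widetilde D\|_{L^2(\gamma)}^2\le Cp$.

The Fourier transform of $\widetilde D$ is bounded by $\|\widetilde D\|_1\le1$ and supported in
$$\{(\zeta_1,\zeta_2):\ N/R^3\le|\zeta_1|\le2N^2,\ |\zeta_2|\le2R^2\}.$$
If $s(a,a')\ge r_0$, any two points $\zeta,\zeta'$ of this set satisfy
$$\|\zeta_1a+\zeta_2b+\zeta_1'a'+\zeta_2'b'\|\ge r_0N/R^3-4R^2=R^2.$$
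With $\widetilde D_v(\omega)=\widetilde D(a\cdot\omega,b\cdot\omega)$, Fourier inversion then gives
$$\Big|\int\widetilde D_v\widetilde D_{v'}\,d\gamma\Big|\le CN^4R^4e^{-R^4/2}\le N^{-3}.$$

Suppose that $m$ of the wedges in the statement have normals with pairwise $s\ge r_0$. Add their functions $\widetilde D_v$ with suitable signs and integrate against $\Psi$. The Cauchy–Schwarz inequality yields
$$mp/(2R)\le(Cmp+m^2N^{-3})^{1/2}.$$
Thus $m\le CR^2/p\le NR^2$. A maximal such family supplies the centres of the caps. ∎

For wedges $v_i=(a_i,b_i)$, $i\in[n]=\{1,\dots,n\}$, abbreviate $I_{v_i},W_{v_i},D_{v_i}$ to $I_i,W_i,D_i$. For $A\subset[n]$ put $I_A=\sum_{i\in A}I_i$ and $W_A=\sum_{i\in A}W_i$. Fix a measurable set $\Omega$. We call the family *regular* if
$$\sum_{i\ne j}s(a_i,a_j)^{-3/2}\le\ell n^2,\qquad\int_\Omega36^{I_{[n]}}\,d\gamma\le e^{\lambda^2}. \tag{8}$$
Put $q=\lceil n/\ell^4\rceil$. The next lemma is the central step.

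**Lemma 2.** *To each function $\psi$ with $|\psi|\le\mathbf 1_\Omega$ and each finite family of wedges one can assign a set $\mathcal L$ of wedges, whose normals are covered by $NR^3$ caps of radius $r_0$, so that the following holds. If $v_1,\dots,v_n$ is regular, $A\subset[n]$, and*
$$\Big|\int\psi(-1)^{I_A}d\gamma\Big|>\int|\psi|\mathbf 1\{I_A=0\}\,d\gamma+\ell^{-3}, \tag{9}$$
*then there are disjoint $F,G\subset A$ with $|F|\le q/\ell$ and $|G|=q$ such that $v_i\in\mathcal L(\psi,(v_j)_{j\in F})$ for all $i\in G$.*

*Proof.* Put $\delta=\ell^{-6}$, $k=\lceil\lambda^2\rceil$ and $\Gamma=(2/\delta)^k=R^{o(1)}$. Let $\psi_1=|\psi|$ and $\psi_2=\psi$. For $T\in\{1,2\}$ and $t\in[0,T]\cap\delta\mathbb Z$, define
$$Y_F=(1-t/\delta)^{I_F}\mathbf 1\{I_F\le k\},\qquad\Psi_{F,T,t}=\Gamma^{-1}\psi_T\,e^{(t-T)W_F/\delta}\,Y_F,$$
with $0^0=1$. Then $|Y_F|\le\Gamma$ and $|\Psi_{F,T,t}|\le1$. Let $\mathcal L$ consist of the wedges $v$ with $|\int\Psi_{F,T,t}D_v\,d\gamma|\ge p/R$ for at least one of these $O(\ell^6)$ pairs $(T,t)$. Lemma 1 gives the required cover.

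*Step 1: interpolation.* By (7) and (8),
$$\|I_A+W_A\|_{L^2(\gamma)}^2\le4\lambda+C\lambda^2\ell\le\ell^2. \tag{10}$$
For $0\le t\le T$ set
$$\Phi_T(t)=\int\psi_T\,e^{(t-T)W_A}(1-t)^{I_A}\,d\gamma.$$
We have $|\Phi_2(0)|\le\Phi_1(0)$, whereas (9) says that $|\Phi_2(2)|>\Phi_1(1)+\ell^{-3}$. Hence $|\Phi_T'|>\ell^{-3}/4$ somewhere, for some $T$. By (10), $|\Phi_T''|\le\ell^2$. So we can fix $t\in[0,T]\cap\delta\mathbb Z$ with $|\Phi_T'(t)|\ge\ell^{-3}/4-\ell^{-4}$.

Differentiating $(1-t)^{I_A}=\prod_{i\in A}(1-tI_i)$ gives
$$\Phi_T'(t)=-\sum_{i\in A}\int\psi_T\,e^{(t-T)W_A}(1-t)^{I_{A\setminus i}}(D_i+tW_iI_i)\,d\gamma.$$
The terms $tW_iI_i$ contribute at most $2\lambda/R$. Thus the numbers
$$z_i=\int\psi_T\,e^{(t-T)W_A}(1-t)^{I_{A\setminus i}}D_i\,d\gamma$$
satisfy $\sum_{i\in A}|z_i|\ge\ell^{-3}/5$. Since $|z_i|\le2p$, at least $n/(20\lambda\ell^3)\ge3q$ indices satisfy
$$|z_i|\ge1/(10n\ell^3). \tag{11}$$

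*Step 2: sampling.* Form $F$ by keeping each element of $A$ independently with probability $\delta$. Put
$$z_i'=\int\psi_T\,e^{(t-T)W_A}Y_{F\setminus i}D_i\,d\gamma,\qquad z_i''=\int\psi_T\,e^{(t-T)W_F/\delta}Y_{F\setminus i}D_i\,d\gamma.$$
Where $I_A\le k$, we have $\mathbb EY_{F\setminus i}=(1-t)^{I_{A\setminus i}}$. Everywhere, $\mathbb E|Y_{F\setminus i}|\le3^{I_A}$, because $1-\delta+|\delta-t|\le3$. By (8), (10) and the Cauchy–Schwarz inequality,
$$\sum_i|z_i-\mathbb Ez_i'|\le2\int_\Omega(I_A+W_A)3^{I_A}\mathbf 1\{I_A>k\}\,d\gamma\le2\ell\big(4^{-k}e^{\lambda^2}\big)^{1/2}.$$
Changing the membership of $j\ne i$ in $F$ changes $z_i'$ by at most
$$2\Gamma\int|D_i|I_j\,d\gamma\le C\Gamma\min\{p,\ p^2/s(a_i,a_j)\}\le C\Gamma p^{7/4}s(a_i,a_j)^{-3/4}.$$
So (5) and (8) give
$$\sum_i\mathbb E|z_i'-\mathbb Ez_i'|\le\Big(n\sum_i\operatorname{Var}z_i'\Big)^{1/2}\le C\Gamma(\ell n^3p^{7/2})^{1/2}=N^{-1/4+o(1)}.$$
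Finally, $\mathbb E\|W_A-W_F/\delta\|_{L^2(\gamma)}^2\le\delta^{-1}\sum_i\int W_i^2\,d\gamma\le\lambda/(\delta R)$. With (10), this gives
$$\sum_i\mathbb E|z_i'-z_i''|\le2\Gamma\ell\sqrt{\lambda/(\delta R)}=R^{-1/2+o(1)}.$$

Together these bounds show that $\mathbb E\sum_i|z_i-z_i''|\le\ell^{-9}$. By Markov's inequality, some $F$ has both $|F|\le3\delta n\le q/\ell$ and $\sum_i|z_i-z_i''|\le3\ell^{-9}$. For this $F$, at most $60n/\ell^6\le q$ indices have $|z_i-z_i''|>1/(20n\ell^3)$. By (11), at least $q$ indices $i\in A\setminus F$ have $|z_i''|\ge1/(20n\ell^3)\ge\Gamma p/R$. For them $z_i''=\Gamma\int\Psi_{F,T,t}D_i\,d\gamma$, so $v_i\in\mathcal L$. ∎

**Lemma 3.** *Let $v_1,\dots,v_n$ be independent, identically distributed wedges. Suppose that $a_1$ lies in any given cap of radius $r$ with probability at most $Kr^d$, and that $\mathbb EI_1(\omega)\le K\sqrt\lambda\,p$ for almost every $\omega\in\Omega$. Then the family is regular with probability $1-o(1)$.*

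*For each $S\subset[n]$, let $\psi_S$ be a function depending measurably on $(v_i)_{i\in S}$ alone, with $|\psi_S|\le\mathbf 1_\Omega$. Call $S$ closed if (9) fails for $\psi=\psi_S$ and $A=S^c$. Let $m^*$ be the least size of a closed set. Then, uniformly in $m>0$,*
$$\Pr(\text{regular and } m^*\ge m)\le N^{-(1-o(1))(d-1)m}. \tag{12}$$

*Proof.* Since $d\ge2$, the cap bound gives $\mathbb E\,s(a_1,a_2)^{-3/2}\le1+3K$. On $\Omega$ we have $\mathbb E\,36^{I_{[n]}}\le\exp(35K\lambda^{3/2})$. Markov's inequality proves the first assertion.

The set $[n]$ is closed, so $m^*$ is defined. Start from $S=\emptyset$. While $S$ is not closed, apply Lemma 2 to $\psi_S$ and $S^c$, and add $F\cup G$ to $S$. If $m^*\ge m$, this runs for at least $u=\lceil m/(q+q/\ell)\rceil$ rounds.

Fix the disjoint index sets of the first $u$ rounds and reveal the wedges in that order. In each round, $\mathcal L$ is determined before the wedges indexed by $G$ are revealed. These lie in $\mathcal L$ independently, each with probability at most
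$$NR^3Kr_0^d\le(R^{14}/N)^{d-1},$$
where we used $d\le2(d-1)$. Each round has at most $(en/q)^{2q}\le R^q$ choices of $(F,G)$. So the probability in (12) is at most $(R^{15}/N)^{(d-1)qu}$. Since $qu\ge m/(1+1/\ell)$, this proves (12). ∎

A wedge in $\mathbb R^P$ is realized by two summation nodes, because almost everywhere
$$\operatorname{sgn}\big[((a+\tau b)\cdot x)((a-\tau b)\cdot x)\big]=(-1)^{I_v(x)}.$$
A small proportion of such pairs will rule out weak correlations. Put $t_0=4K\ell^{-3}$.

**Lemma 4.** *Let $U$ consist of $n$ independent uniformly distributed wedges in $\mathbb R^P$, and let $f_U=(-1)^{I_{[n]}}$. There are a constant $c_0>0$ and an event $\mathcal G_1$ of probability $1-o(1)$ such that, for every fixed $|h|\le1$ and $t\ge t_0$,*
$$\Pr\Big(\mathcal G_1,\ \Big|\int hf_U\,d\mu\Big|>t\Big)\le\exp(-c_0\sqrt t\,J^*). \tag{13}$$

*Proof.* Call two wedges close if their normals have $s\le1/20$, and say that $v$ contains $x$ if $I_v(x)=1$. Call $x$ bad if fewer than $\lambda/2$ of the wedges contain it, or if one that contains it is close to more than $\lambda/5$ others that contain it.

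Fix $x\ne0$. Each wedge contains $x$ with probability $p$. Given this event, its normal satisfies $|a\cdot x|\le\tau\|x\|$, and the projection of $a$ on $x^\perp$ has a uniform direction. For two close wedges containing $x$, these directions have $s\le1/10$. Apply (6) in $x^\perp$. Given a wedge containing $x$, each other wedge contains $x$ and is close to it with probability at most $p/10$. Chernoff's bounds give
$$\Pr(x\text{ is bad})\le e^{-\lambda/8}+\lambda e^{-\lambda/30}=o(\ell^{-3}).$$

Lemma 3 applies with $\Omega=\mathbb R^P$. Let $\mathcal G_1$ be the event that $U$ is regular and the bad points have $\gamma$-measure at most $\ell^{-3}$. It has probability $1-o(1)$.

If $x$ is not bad and $I_{S^c}(x)=0$, then $x$ lies in at least $\lambda^2/8$ ordered pairs of wedges from $S$ that are not close. By (7), on $\mathcal G_1$,
$$\gamma\{I_{S^c}=0\}\le C(|S|/n)^2+\ell^{-3}\qquad\text{for all }S.$$
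Take $\psi_S=\varrho h(-1)^{I_S}/K$. A smallest closed set gives
$$\Big|\int hf_U\,d\mu\Big|\le CK(m^*/n)^2+t_0/2.$$
The event in (13) therefore forces $m^*\ge cn\sqrt t$, and (12) finishes the proof. ∎

Most nodes of the network will be single hyperplanes. The next lemma shows that their correlation with a given function comes from a region whose mass is controlled at the sharp rate (12).

**Lemma 5.** *There is a law on the unit sphere of $\mathbb R^P$ with the following property. Let $V=(v_1,\dots,v_n)$ be independent vectors with this law, and let $f_V(x)=\prod_i\operatorname{sgn}(v_i\cdot x)$. There are sets $B_S\subset\mathbb R^P$, $S\subset[n]$, determined by $V$, with*
$$\mu(B_S)\le\frac{|S|}{(1-\eta)^2n}, \tag{14}$$
*and an event $\mathcal G_2$ of probability $1-o(1)$. For every fixed $|h|\le1$, on $\mathcal G_2$ there is a set $S=S(h,V)$ such that*
$$\int_{B_S^c}hf_V\,d\mu=o(1),\qquad\Pr(\mathcal G_2,\ |S|\ge m)\le N^{-(1-o(1))(d-1)m}\quad(m>0). \tag{15}$$
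*Both terms $o(1)$ are uniform in $h$, $V$ and $m$.*

*Proof.* Put $\theta=\pi p$, $u=\lfloor\lambda^{1/4}\rfloor$ and
$$\chi(v,x)=\mathbf 1\big\{|v\cdot x|\le\theta\|x\|/(u^2\sqrt P)\big\}.$$
By symmetry, $\int\chi\,d\sigma(v)=\int\chi\,d\gamma(x)$ is a constant $p_1$. One coordinate of a uniform unit vector has density at least $c\sqrt P$ on $[-P^{-1/2},P^{-1/2}]$, so $np_1\ge c\sqrt\lambda$.

Draw the $v_i$ from the following probability density with respect to $\sigma$:
$$\nu(v)=\eta+\frac{1-\eta}{p_1}\int\chi(v,x)\,d\mu(x)\in[\eta,K].$$
Define
$$X_S(x)=\frac1{np_1}\sum_{i\in S}\frac{\chi(v_i,x)}{\nu(v_i)},\qquad B_S=\{X_S>1-\eta\}.$$
Since $\int X_S\,d\mu\le|S|/((1-\eta)n)$, we obtain (14). For fixed $x\ne0$, the variable $X_{[n]}(x)$ has mean $1$ and variance at most $1/(\eta np_1)$. Hence, with probability $1-o(1)$,
$$\gamma(B_{[n]}^c)\le1/u. \tag{16}$$

Now let $\omega=(x,y)$ be standard Gaussian in $\mathbb R^{2P}$, and put $x_t=x\cos t+y\sin t$. To a unit vector $v$ associate the wedge
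$$a=\big(v\cos\tfrac\theta2,\ v\sin\tfrac\theta2\big),\qquad b=\big(-v\sin\tfrac\theta2,\ v\cos\tfrac\theta2\big).$$
Its indicator is $1$ exactly when $v\cdot x_t=0$ for some $t\in[0,\theta]$. Thus $\operatorname{sgn}(v_i\cdot x)\operatorname{sgn}(v_i\cdot x_\theta)=(-1)^{I_i(\omega)}$ almost everywhere.

Let $\Omega=\{\omega:\int I_v(\omega)\,d\sigma(v)\le\sqrt\lambda\,p\}$. Markov's inequality gives $\gamma(\Omega^c)\le\lambda^{-1/2}$. The hypotheses of Lemma 3 hold, because $\nu\le K$ and $v\mapsto a$ is a linear isometry. Let $\mathcal G_2$ be the event that these wedges are regular and (16) holds. We claim that on $\mathcal G_2$,
$$\gamma\{\omega:\ x\notin B_S,\ I_{S^c}(\omega)=0\}\le3/u\qquad\text{for all }S. \tag{17}$$

Call $t$ a crossing if $v_i\cdot x_t=0$ for some $i\notin S$. If $x\in B_{[n]}\setminus B_S$, choose $i\notin S$, without reference to $y$, such that $\chi(v_i,x)=1$. There is then a crossing in $[-\theta/u,\theta/u]$ unless $|v_i\cdot y|<\|x\|/(u\sqrt P)$. This exception has total probability at most $1/u$.

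Next consider the event that there is a crossing in $[-\theta/u,0)$ but none in $[0,\theta]$. Its time shifts by $j\theta/u$, $0\le j<u$, are disjoint and equally likely, so it has probability at most $1/u$. These two bounds and (16) prove (17).

Apply Lemma 3 with
$$h_S(x)=K^{-1}\varrho(x)h(x)\mathbf 1_{B_S^c}(x)\prod_{i\in S}\operatorname{sgn}(v_i\cdot x),\qquad\psi_S(\omega)=h_S(x)h_S(x_\theta)\mathbf 1_\Omega(\omega).$$
These functions depend only on $(v_i)_{i\in S}$. Let $S$ be a smallest closed set. Since $\cos\theta\ge0$, the Hermite expansion gives $(\mathbb E\varphi(x))^2\le\mathbb E\varphi(x)\varphi(x_\theta)$ for every bounded $\varphi$. Taking $\varphi=\varrho hf_V\mathbf 1_{B_S^c}/K$ and using (17), we obtain
$$K^{-2}\Big(\int_{B_S^c}hf_V\,d\mu\Big)^2\le\Big|\int\psi_S(-1)^{I_{S^c}}d\gamma\Big|+\gamma(\Omega^c)\le\frac3u+\ell^{-3}+\lambda^{-1/2}.$$
Together with (12), this proves (15). ∎

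**Proof of Theorem 1.** Fix $\Delta\in[0,\frac12)$ and a small $\varepsilon>0$. Put $\beta=1-2\Delta$, $\kappa=1-H(\Delta)$ and $\eta=\varepsilon/10$. Assume that
$$J\ge J^*/2,\qquad\kappa J\le(1-\varepsilon)J^*. \tag{18}$$

Let $n_1=\lfloor\eta N\rfloor$ and $n_2=N-4n_1$. Take $U$ from Lemma 4 with $n=n_1$, and independently $V$ from Lemma 5 with $n=n_2$. Then $\Theta=(U,V)$ describes a PSN with $N-2n_1$ summation nodes and output sign $f=f_Uf_V$. The other $n_1$ pairs of nodes are held in reserve.

*Step 1: the first moment.* Let $\bar O(x)=\mathbb E(O^1\mid\xi^1=x)$. Call $\Theta$ good if $\mathcal G_1$ and $\mathcal G_2$ hold and
$$\Big|\int\bar Of\,d\mu\Big|\le t_0,\qquad\Big|\int_{B_S}\bar Of\,d\mu\Big|\le1/\ell\quad\text{for all }S\subset[n_2]. \tag{19}$$
Condition on $V$, apply (13), and sum over the at most $2^N$ sets $S$. Since $J^*\ge N\ell$, this shows that $\Theta$ is good with probability $1-o(1)$.

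Put $L_j=1+\beta O^jf(\xi^j)\ge0$. Let $\mathcal T_\Theta$ be the event that $f$ misclassifies at most $(1+1/\ell)\Delta J$ samples and that
$$\prod_{j:\,\xi^j\in B_S}L_j\le2^{J(\kappa\mu(B_S)+\ell^{-1/4})}\qquad\text{for all }S\subset[n_2]. \tag{20}$$
Define a function of the samples by
$$Z=\mathbb E_\Theta\Big[\mathbf 1\{\Theta\text{ good}\}\,\mathbf 1_{\mathcal T_\Theta}\prod_{j=1}^JL_j\Big].$$

Fix a good $\Theta$, so that $|\mathbb EL_j-1|\le t_0$. Reweight the law of each sample by $L_j/\mathbb EL_j$. The samples remain independent, and each is now misclassified with probability $\Delta(1+O(t_0))$.

As $O^jf(\xi^j)$ takes only two values, $L_j\log_2L_j=\kappa+c_\beta O^jf(\xi^j)$ for a constant $c_\beta$, where $0\log_20=0$. By (19), the variable $\mathbf 1_{B_S}(\xi^j)\log_2L_j$ has mean $\kappa\mu(B_S)+O(1/\ell)$ under the new law. It is almost surely bounded under that law, also when $\Delta=0$. By (5), condition (20) fails with probability at most $2^{N+1}\exp(-cJ\ell^{-1/2})=o(1)$.

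The bound on the number of errors also holds with probability $1-o(1)$ under the new law, by (5) if $\Delta>0$ and trivially if $\Delta=0$. Consequently
$$\mathbb EZ\ge(1-o(1))(1-t_0)^J\ge e^{-2Jt_0}. \tag{21}$$

*Step 2: the second moment.* Fix a good $\Theta'$ with output sign $f'$. For good $\Theta$ put
$$\rho=\int ff'\,d\mu,\qquad Q=\mathbb E_{\rm samples}\Big[\mathbf 1_{\mathcal T_\Theta}\prod_jL_j\big(1+\beta O^jf'(\xi^j)\big)\Big],$$
and put $Q=0$ for other $\Theta$. Then $\mathbb EZ^2\le\sup_{\Theta'}\mathbb E_\Theta Q$. As $J=O(J^*)$, we can fix a constant $c_1\in(0,1)$ with $\sqrt{c_1}\,J\le c_0J^*$.

First consider $\rho\le c_1$. Dropping $\mathbf 1_{\mathcal T_\Theta}$ and using (19) gives $Q\le\exp(2Jt_0+J\max\{\rho,0\})$. Condition on $V$ and apply Lemma 4 with $h=f_Vf'$. This yields
$$\mathbb E_\Theta[Q;\ \rho\le c_1]\le e^{2Jt_0}\Big(e^{Jt_0}+\int_{t_0}^{c_1}Je^{Jt-c_0\sqrt tJ^*}dt\Big)\le e^{2Jt_0}(e^{Jt_0}+J). \tag{22}$$

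Next consider $\rho>c_1$. Condition on $U$, and take $S=S(f_Uf',V)$ from Lemma 5. This set does not depend on the samples. Since $\rho\le\mu(B_S)+o(1)$, (14) forces $|S|\ge c_1n_2/2$. Use (20) to remove the factors $L_j$ with $\xi^j\in B_S$, and then drop the indicator. By (15) and (19),
$$
\begin{aligned}
Q&\le2^{J(\kappa\mu(B_S)+\ell^{-1/4})}\Big(1+\beta\int\bar Of'd\mu+\beta\int_{B_S^c}\bar Of\,d\mu+\beta^2\int_{B_S^c}ff'd\mu\Big)^J\\
&\le2^{\kappa J\mu(B_S)+o(J)}.
\end{aligned}
$$
Here $J=O((d-1)\ell|S|)$ and $(1-\eta)^2n_2\ge(1-6\eta)N$. So (14) and (18) give $Q\le N^{(1-\varepsilon/3)(d-1)|S|}$. By (15),
$$\mathbb E_\Theta[Q;\ \rho>c_1]\le\sum_{m\ge1}N^{-(\varepsilon/3-o(1))(d-1)m}=o(1). \tag{23}$$

Since $J=o(e^{Jt_0})$, (22) and (23) imply $\mathbb EZ^2\le e^{4Jt_0}$. With (21),
$$\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge e^{-8Jt_0}. \tag{24}$$

*Step 3: concentration.* Let $M'$ be the least number of errors with $N-2n_1$ summation nodes. If $Z>0$, then $M'\le(1+1/\ell)\Delta J$. Changing one sample changes $M'$ by at most $1$, so (5) gives
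$$\Pr\big(|M'-\mathbb EM'|\ge3J\sqrt{t_0}\big)\le2e^{-18Jt_0}.$$
This tends to zero and is smaller than the bound in (24). Therefore, with probability $1-o(1)$,
$$M'\le(1+1/\ell)\Delta J+6J\sqrt{t_0}. \tag{25}$$
Two equal nodes, orthogonal to no input, change no sign. Hence $M\le M'$. If $J/J^*\to\alpha$, then every $\Delta\in(\Delta(\alpha),\frac12)$ satisfies (18) for some $\varepsilon>0$. Thus (25) proves (3).

*Step 4: removing the last errors.* For (2), we may add samples and assume that $J=\lfloor(1-\varepsilon)J^*\rfloor$. With $\Delta=0$, (25) leaves $O(dN/\sqrt\ell)$ errors. Split them into $O(N/\sqrt\ell)\le n_1$ groups of at most $d$ samples. We correct each group with one reserved pair, following [3].

Almost surely, any $P$ inputs are linearly independent. So there is a vector $a$ orthogonal to the inputs of the group and to no other input. Choose $b$ orthogonal to no input. For small $t>0$, the nodes $a+tb$ and $a-tb$ contribute the factor
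$$(a\cdot\xi^j)^2-t^2(b\cdot\xi^j)^2,$$
which is negative on the group and positive on all other samples. Fill the unused pairs with equal nodes. All samples are now classified correctly, which proves (2).

*Step 5: optimality.* Let $J/J^*\to\alpha$, and fix the inputs. By Cover's theorem [6], one node produces at most
$$2\sum_{i=0}^d\binom{J-1}i\le Y:=2(eJ/d)^d$$
sign vectors in $\{-1,1\}^J$. The product does not depend on the order of the nodes, and $Y\ge N$. Counting multisets, the network produces at most
$$(2eY/N)^N=2^{(d-1)N\log_2N+O(dN\ln\ell)}=2^{(1+o(1))J^*}$$
sign vectors. Under $(A2)$, each of them has at most $\Delta J$ errors with probability at most $2^{-(1-H(\Delta))J}$. If $0\le\Delta<\Delta(\alpha)$, then $\alpha(1-H(\Delta))>1$, and the union bound gives $\Pr(M\le\Delta J)\to0$. Together with (3), this proves (4). ∎

**Proof of Corollary 1.** Under central projection, the uniform law on a hemisphere has density proportional to $(1+\|x\|^2)^{-(d+1)/2}$ on $\mathbb R^d$. So (a) implies $(A1)$.

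For (b), fix a large $d_0$. The dimensions $d\le d_0$ are covered by (a). For $d>d_0$, set all biases to zero and apply Steps 1–4 in $\mathbb R^d$ with $K=1$. This multiplies $J^*$ by $(d-2)/(d-1)\ge1-1/d_0$, which the slack in (18) absorbs when $d_0$ is large enough. Step 5 holds for arbitrary inputs. ∎
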